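# Non-Markovian Policies in Sequential Decision Problems without Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We remove the contraction hypothesis from Szepesvári's theorem on sequential decision problems with a monotone recursive criterion. Under continuity assumptions alone we show that memory can lower the optimal cost only by as much as the finite-horizon costs of nearly optimal policies oscillate, and that this bound is attained. In particular, Markovian policies suffice and the Bellman Optimality Equation holds whenever the costs of policies exist as limits. No discounting, stability, convexity or sign condition is needed. We also treat value iteration, and we prove that stationary policies suffice in a class of problems with Lipschitz index 1, an index which cannot be increased.

## 1 Introduction

Many control tasks have no natural discount factor. Think of a rover which pays for the energy it uses, is rewarded for the samples it collects, and may stand still for free. If its motion is known only up to a set $P(x,a)$ of transition laws, a cautious designer will evaluate action $a$ in state $x$, given the future cost $f$, by

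$$(\mathcal Qf)(x,a)=\sup_{p\in P(x,a)}\sum_y p(y)\big(c(x,a,y)+f(y)\big).\tag{1}$$

This operator is monotone, but it is neither linear nor a contraction, and the costs have both signs. The optimal cost operator $(Tf)(x)=\inf_a(\mathcal Qf)(x,a)$ may have many fixed points. Is the optimal cost one of them? Can the rover gain anything by remembering its past?

Szepesvári [13] studied these questions for a general monotone $\mathcal Q$. Let $v^{*g}$ and $v^{*m}$ be the optimal costs over all policies and over Markovian policies. His main result [13, Theorem 2.28(ii)] says that if $\mathcal Q$ is continuous and is a contraction, then

$$v^{*g}=v^{*m}=Tv^{*g},\tag{2}$$

and $T^nv_0\to v^{*g}$ for every bounded $v_0$.

The abstract theory began with contractive models [6], and its known extensions put some other structure in place of contraction. Increasing and decreasing models [2, 14] impose a sign condition. Bertsekas's theory of regular policies [3] works within the Markovian class and uses policies whose cost is insensitive to the terminal cost. Sargent and Stachurski [12] and, recently, Peng, Stachurski and Yang [11] optimize over stationary policies and require each policy operator to have a unique fixed point, which in [11] is globally attracting. For recursive risk measures there are results under discounting [1] or transience [5]. Some hypothesis is necessary, since the Bellman equation can fail even in finite undiscounted problems [4].

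For the *expected* total cost more is known. If the negative parts of the costs have a finite expected sum, then Markovian policies suffice (van Hee [9]), stationary policies suffice when greedy actions exist (van der Wal [15]), and value iteration converges from suitable upper bounds [16]; see the survey [8]. The proofs rely on linearity, for instance to match the marginal distributions of a policy or to split the cost into its positive and negative parts. Neither operation is available for a general $\mathcal Q$.

The main contribution of this article is the inequality

$$v^{*g}\le v^{*m}\le\hat v,$$

where $\hat v(x)$ is the largest upper limit of finite-horizon costs among policies that are arbitrarily close to optimal at $x$ (Theorem 2.16). On a countable state space it holds for *every* monotone continuous $\mathcal Q$. If nearly optimal policies do not oscillate, that is, if $\hat v=v^{*g}$, we obtain (2). In particular, on any state space, the contraction hypothesis behind (2) can be replaced by the mere existence of the limits which define the costs of policies. To our knowledge this was not known even for finite state and action sets.

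Two further theorems concern value iteration. Theorem 2.19 gives a necessary and sufficient condition for the entire conclusion of Szepesvári's theorem, and Theorem 2.21 singles out $v^{*g}$ when $T$ has several fixed points. Theorem 2.23 concerns stationary policies.

## 2 Results

**Notation.** We write $\mathcal R(Z)=[-\infty,\infty]^Z$, and $\mathcal B(Z)$ for the bounded functions on $Z$ with the supremum norm. Limits, inequalities and maxima $f\vee g$ of functions are pointwise. The phrase "$f<g$ on $S$" means strict inequality at every point of $S$. For $\varepsilon>0$ put $f^\varepsilon(z)=f(z)+\varepsilon$ if $f(z)>-\infty$, and $f^\varepsilon(z)=-1/\varepsilon$ otherwise. Then $f^\varepsilon\downarrow f$ as $\varepsilon\downarrow0$.

All ultrafilters are free ultrafilters on $\mathbb N$. A sequence $(r_n)$ in $[-\infty,\infty]$ has a limit $\lim_{\mathcal U}r_n$ along each ultrafilter $\mathcal U$. This limit lies between the lower and upper limits of the sequence, and it equals the lower limit for a suitable $\mathcal U$. For fixed $t$, the map $(r_n)\mapsto\lim_{\mathcal U}r_{n-t}$ is again the limit along an ultrafilter.

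DEFINITION 2.1 *An operator $L:\mathcal R(Z_1)\to\mathcal R(Z_2)$ is* monotone *if $f\le g$ implies $Lf\le Lg$. It is* continuous *if $f_n\to f$ implies $Lf_n\to Lf$, and* upper semi-continuous *(USC) if this holds for sequences with $f_n\ge f$. It is* Lipschitz with index $\gamma$ *if it maps bounded functions to bounded functions and $\|Lf-Lg\|\le\gamma\|f-g\|$ for bounded $f,g$. When $\gamma<1$ it is a* contraction.

**Sequential Decision Problems.** We use the model of [13], with action sets that may depend on the state.

DEFINITION 2.2 *A* sequential decision problem *(SDP) consists of a state space $\mathcal X$, non-empty action sets $\mathcal A(x)$, a terminal cost $\ell\in\mathcal B(\mathcal X)$, and a monotone operator $\mathcal Q:\mathcal R(\mathcal X)\to\mathcal R(\Gamma)$, where $\Gamma=\{(x,a):a\in\mathcal A(x)\}$. We put $(Tf)(x)=\inf_{a\in\mathcal A(x)}(\mathcal Qf)(x,a)$.*

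As in [13], policies are deterministic. Past actions can therefore be recovered from past states, and we omit them from histories.

DEFINITION 2.3 *A* policy *$\pi$ assigns an action $\pi(x_0\dots x_t)\in\mathcal A(x_t)$ to each non-empty word of states. It is* Markovian *if this action depends only on $t$ and $x_t$. An* $n$-stage policy *$\alpha$ is defined only on words of length at most $n$, and we write $|\alpha|=n$. A* selector *$\mu$ is a one-stage policy, and $\mu^\infty$ is the* stationary *policy which always uses $\mu$.*

The restriction of $\pi$ to $n$ stages is $\pi|n$. The *derived policy* $\pi^x$ is given by $\pi^x(h)=\pi(xh)$. If $|\alpha|=n$ and $\beta$ has finitely or infinitely many stages, then $\alpha\beta$ follows $\alpha$ for $n$ stages and chooses $\beta(x_n\dots x_t)$ at the stages $t\ge n$.

DEFINITION 2.4 *Let $T_\alpha$ be the identity if $|\alpha|=0$, and otherwise let*

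$$(T_\alpha f)(x)=(\mathcal QT_{\alpha^x}f)(x,\alpha(x)).$$

PROPOSITION 2.5 *The operator $T_\alpha$ is monotone, $T_{\alpha\beta}=T_\alpha T_\beta$, and $T_\alpha f\ge T^{|\alpha|}f$. The number $(T_\alpha f)(x)$ depends on $\alpha$ only through its values on words beginning with $x$. If $\mathcal Q$ is USC, so is $T_\alpha$.*

*Proof.* Each assertion follows by induction on $|\alpha|$, using $(\alpha\beta)^x=\alpha^x\beta$ for $|\alpha|\ge1$. □

DEFINITION 2.6 *For a policy $\pi$ let*

$$v_{\pi,n}=T_{\pi|n}\ell,\qquad v_\pi=\liminf_{n\to\infty}v_{\pi,n},\qquad\bar v_\pi=\limsup_{n\to\infty}v_{\pi,n}.$$

*The SDP is* convergent *if $v_\pi=\bar v_\pi$ for every policy. Infinite limits are allowed.*

The cost used in [13] is $v_\pi$, while [3] uses $\bar v_\pi$. For a selector we abbreviate $v_{\mu^\infty}$ to $v_\mu$.

EXAMPLE 2.7 The following SDPs are convergent.

(a) *Contractive models.* Induction on $n$, for all policies at once, gives $\|v_{\pi,n+1}-v_{\pi,n}\|\le\gamma^n(\|\mathcal Q\ell\|+\|\ell\|)$.

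(b) *Increasing and decreasing models.* If $(\mathcal Q\ell)(x,a)\ge\ell(x)$ on $\Gamma$, or if the reverse inequality holds on $\Gamma$, then $v_{\pi,n}$ is monotone in $n$.

(c) *Robust models with costs of both signs.* Let $\mathcal Q$ be given by (1), with $\ell=0$, bounded $c$, and each $P(x,a)$ a non-empty compact set of laws on a finite set of successors. We use the conventions $0\cdot(\pm\infty)=0$ and $\infty-\infty=\infty$. Then $v_{\pi,n}(x)=\sup_\tau E_{x,\pi,\tau}\sum_{t<n}c_t$, where $c_t$ is the cost at stage $t$ and $\tau$ runs over the history-dependent choices of transition laws. Suppose that for each $\pi$ and $x$,

$$\eta_n=\sup_\tau E_{x,\pi,\tau}\sum_{t\ge n}\max(-c_t,0)\longrightarrow0 .$$

Since $v_{\pi,m}(x)\ge v_{\pi,n}(x)-\eta_n$ for $m\ge n$, the costs converge to a limit greater than $-\infty$. The process need not terminate.

**Objectives.** Besides the usual optimal costs we need a function which records the oscillation of good policies.

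DEFINITION 2.8 *Let $v^{*g}$, $v^{*m}$ and $v^{*s}$ be the pointwise infima of $v_\pi$ over all, Markovian and stationary policies, respectively. Let*

$$\hat v(x)=\inf_{b>v^{*g}(x)}\ \sup\{\bar v_\pi(x):v_\pi(x)\le b\},$$

*where $b$ is real and $\inf\emptyset=\infty$. The SDP is* settled *if $\hat v=v^{*g}$.*

The definition gives

$$v^{*g}\le\inf_\pi\bar v_\pi\le\hat v.\tag{3}$$

Every convergent SDP is settled. In a settled SDP, policies which are far from optimal may still oscillate.

**The Fundamental Equation.** In [13] this name is given to the identity $v_\pi(x)=(\mathcal Qv_{\pi^x})(x,\pi(x))$. It can fail when costs oscillate (Example 2.18), so we shall use a version along ultrafilters.

DEFINITION 2.9 *We refer to the following conditions as (F) and (R).*

(F) *$\lim_{\mathcal U}\mathcal Qv_{\pi,n}=\mathcal Q(\lim_{\mathcal U}v_{\pi,n})$ for every policy $\pi$ and ultrafilter $\mathcal U$.*

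(R) *$T_\alpha f^\varepsilon\to T_\alpha f$ as $\varepsilon\downarrow0$, for every finite-stage policy $\alpha$ and $f\in\mathcal R(\mathcal X)$.*

PROPOSITION 2.10 *If $\mathcal Q$ is USC then (R) holds. Both (F) and (R) hold in each of the following cases:*

*(a) $\mathcal X$ is countable and $\mathcal Q$ is continuous;*

*(b) $\mathcal Q$ is continuous for the product topologies;*

*(c) the SDP is convergent and $\mathcal Q$ is continuous;*

*(d) the SDP is convergent, $\mathcal Q$ is USC, and all policies satisfy the fundamental equation.*

*Proof.* The first claim follows from Proposition 2.5, and $\mathcal Q$ is USC in all four cases. In case (b), (F) holds because topologically continuous maps preserve limits along filters. Case (a) reduces to (b), since $\mathcal R(\mathcal X)$ is then metrizable. In case (c) the limits in (F) are ordinary limits. In case (d), for every selector $\mu$,

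$$T_\mu v_{\pi,n}=v_{\mu\pi,n+1}\to v_{\mu\pi}=T_\mu v_\pi ,$$

which gives (F). □

Example 2.7(c) also satisfies both conditions. There $\mathcal Q$ is USC by the compactness of $P(x,a)$, and it commutes with pointwise limits which nowhere equal $-\infty$.

DEFINITION 2.11 *For a fixed ultrafilter $\mathcal U$ and $t\ge0$, put*

$$u_{\pi,t}=\lim_{\mathcal U}v_{\pi,n-t},\qquad w_t=\inf_\pi u_{\pi,t}.$$

Thus $u_{\pi,t}$ is the cost of starting $\pi$ at stage $t$ when the horizon tends to infinity along $\mathcal U$. We have $v_\pi\le u_{\pi,t}\le\bar v_\pi$, so (3) gives

$$v^{*g}\le w_t\le\hat v.\tag{4}$$

LEMMA 2.12 *Assume (F). For every policy $\pi$, finite-stage policy $\alpha$ and $t,n\ge0$,*

$$u_{\pi,t}(x)=(\mathcal Qu_{\pi^x,t+1})(x,\pi(x)),\tag{5}$$

$$u_{\alpha\pi,t}=T_\alpha u_{\pi,t+|\alpha|},\tag{6}$$

$$T_{\pi|n}w_{t+n}\le u_{\pi,t}.\tag{7}$$

*Proof.* For $n>t$ we have $v_{\pi,n-t}(x)=(\mathcal Qv_{\pi^x,n-t-1})(x,\pi(x))$. Take the limit along $\mathcal U$ and apply (F) to the shifted ultrafilter to get (5). Induction on $|\alpha|$ then gives (6).

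For $n=0$, inequality (7) holds by the definition of $w_t$. If it holds for $n$, for all $\pi$ and $t$, then

$$(T_{\pi|(n+1)}w_{t+n+1})(x)=(\mathcal QT_{\pi^x|n}w_{t+1+n})(x,\pi(x))\le(\mathcal Qu_{\pi^x,t+1})(x,\pi(x))=u_{\pi,t}(x).\qquad\square$$

**Uniformly Optimal Policies.** The next proof uses the combination of policies from [13, Theorem 2.22].

LEMMA 2.13 *For every $t$ and $\varepsilon>0$ there is a policy $\pi$ with $u_{\pi,t}\le w_t^\varepsilon$. If (F) and (R) hold, then $w_t=Tw_{t+1}$.*

*Proof.* For each $x$ choose $\pi_x$ with $u_{\pi_x,t}(x)\le w_t^\varepsilon(x)$, and let $\pi$ agree with $\pi_x$ on words beginning with $x$. By Proposition 2.5 this policy has the required property.

Inequality (7) with $n=1$ gives $Tw_{t+1}\le w_t$. Conversely, take any selector $\mu$ and a policy $\pi$ with $u_{\pi,t+1}\le w_{t+1}^\varepsilon$. By (6), $w_t\le u_{\mu\pi,t}\le T_\mu w_{t+1}^\varepsilon$. Let $\varepsilon\downarrow0$, using (R), and take the infimum over $\mu$. □

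**Finite Horizon Problems.** We need backward induction (cf. [13, Theorem 2.26]) in a form that allows an arbitrary initial segment.

LEMMA 2.14 *Assume (R). Let $S\subset\mathcal X$ be finite and $b:S\to\mathbb R$. If $T_\alpha T^nf<b$ on $S$, then there is a Markovian $n$-stage policy $\beta$ with $T_{\alpha\beta}f<b$ on $S$.*

*Proof.* The case $n=0$ is trivial. For $n\ge1$, use (R) to choose $\varepsilon$ with $T_\alpha\big((T^nf)^\varepsilon\big)<b$ on $S$. By the definition of $T$ there is a selector $\mu$ with $T_\mu T^{n-1}f\le(T^nf)^\varepsilon$. Then $T_{\alpha\mu}T^{n-1}f<b$ on $S$, and induction on $n$ finishes the proof. □

In particular, $T^n\ell$ is the optimal $n$-stage cost over both general and Markovian policies.

**The Bellman Optimality Equation.** Lemma 2.14 makes any finite number of stages Markovian. Without contraction we cannot simply pass to the limit, because the remote future may carry the whole cost. Instead we find a finite initial segment after which *every* continuation that keeps a low cost attainable is itself good. The alternating construction used for this is of the kind familiar from Baire category arguments. Keeping a low cost attainable is a form of the thriftiness of Dubins and Savage [7].

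LEMMA 2.15 *Assume (F) and (R), and fix $\mathcal U$. Let $S\subset\mathcal X$ be finite, and let $b,d:S\to\mathbb R$ satisfy $w_0<b$ on $S$ and*

$$v_\pi(x)\le b(x)\ \Longrightarrow\ \bar v_\pi(x)<d(x)\qquad\text{for all policies }\pi\text{ and all }x\in S.\tag{8}$$

*Call a finite-stage policy $\alpha$* viable *if $T_\alpha w_{|\alpha|}<b$ on $S$.*

*(a) There is a viable $\alpha$, of length $t$ say, with the following property: if $\rho$ is a policy and $\alpha(\rho|n)$ is viable for all $n$, then $T^tu_{\rho,t}\le d$ on $S$.*

*(b) For every $\varepsilon>0$ there is a Markovian policy $\sigma$ with $v_\sigma<d+\varepsilon$ on $S$.*

*Proof.* The zero-stage policy is viable. We say that $\alpha'$ extends $\alpha$ if $|\alpha'|\ge|\alpha|$ and the two agree during the first $|\alpha|$ stages.

*Step 1. Every viable $\alpha$ has a strictly longer viable extension $\alpha'$ with $T_{\alpha'}\ell<b$ on $S$.*

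Let $t=|\alpha|$. By (R) there is $\varepsilon$ with $T_\alpha w_t^\varepsilon<b$ on $S$. Choose $\pi$ with $u_{\pi,t}\le w_t^\varepsilon$. By (7) and (6), for every $n$,

$$T_{\alpha(\pi|n)}w_{t+n}\le T_\alpha u_{\pi,t}=u_{\alpha\pi,0}<b\quad\text{on }S.$$

Hence every $\alpha(\pi|n)$ is viable. Since $S$ is finite, the set of $m$ such that $v_{\alpha\pi,m}<b$ on $S$ belongs to $\mathcal U$. It therefore contains some $m>t$, and we take $\alpha'=(\alpha\pi)|m$.

*Step 2. There is a viable $\alpha$ such that all its viable extensions $\alpha'$ satisfy $T_{\alpha'}\ell\le d$ on $S$.*

Suppose not. Then every viable policy has a viable extension $\alpha'$ with $(T_{\alpha'}\ell)(x)>d(x)$ for some $x\in S$. Starting from the zero-stage policy, apply this extension and the extension of Step 1 alternately. The lengths tend to infinity, so the resulting finite-stage policies are restrictions of a single policy $\pi$.

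The extensions of Step 1 ensure $v_\pi\le b$ on $S$. Since $S$ is finite, the other extensions give a state $x\in S$ with $v_{\pi,n}(x)>d(x)$ for infinitely many $n$. This contradicts (8).

*Step 3.* Take $\alpha$ from Step 2 and put $t=|\alpha|$. If all $\alpha(\rho|n)$ are viable, then $v_{\alpha\rho,m}\le d$ on $S$ for all $m\ge t$. Consequently

$$T^tu_{\rho,t}\le T_\alpha u_{\rho,t}=u_{\alpha\rho,0}\le d\quad\text{on }S,$$

which proves (a).

Since $w_k=Tw_{k+1}$ for all $k$, Lemma 2.14 with $n=1$ shows that every viable policy can be followed by a selector and remain viable. Repeating this from $\alpha$, we obtain a Markovian $\rho$ to which (a) applies. Lemma 2.14, now with the zero-stage initial segment, gives a Markovian $t$-stage policy $\beta$ with $T_\beta u_{\rho,t}<d+\varepsilon$ on $S$. The policy $\sigma=\beta\rho$ is Markovian, and $v_\sigma\le u_{\sigma,0}=T_\beta u_{\rho,t}$ by (6). This proves (b). □

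THEOREM 2.16 (MAIN THEOREM) *Assume (F) and (R).*

*(i) We have*

$$v^{*g}\le v^{*m}\le\hat v\qquad\text{and}\qquad Tv^{*g}\le v^{*g}\le T\hat v.\tag{9}$$

*(ii) If the SDP is settled, in particular if it is convergent, then*

$$v^{*g}=v^{*m}=Tv^{*g}.$$

*Moreover, for every finite $S\subset\mathcal X$ and $\varepsilon>0$ there is a Markovian policy $\sigma$ with $\bar v_\sigma\le(v^{*g})^\varepsilon$ on $S$. Thus both optimal costs are unchanged if policies are evaluated by upper limits.*

*Proof.* Write $v=v^{*g}$.

(i) The inequality $v\le v^{*m}$ is trivial. Fix $x$ with $\hat v(x)<\infty$ and a real $d>\hat v(x)$. By Definition 2.8 there is a real $b>v(x)$ such that (8) holds for $S=\{x\}$. Choose $\pi$ with $v_\pi(x)<b$, and then $\mathcal U$ with $u_{\pi,0}(x)=v_\pi(x)$. Now $w_0(x)<b$, so Lemma 2.15(b) gives $v^{*m}(x)\le d$. Hence $v^{*m}\le\hat v$.

For every $\mathcal U$, (4) and Lemma 2.13 give $Tv\le w_0\le T\hat v$. The infimum of $w_0(x)$ over all $\mathcal U$ is $v(x)$, and the second chain in (9) follows.

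(ii) The equalities follow from (9). By (4), $w_t=v$ for all $t$ and $\mathcal U$. We may remove from $S$ the states where $v=\infty$. Choose a real function $d$ with $v<d<v^\varepsilon$ on $S$. Since the SDP is settled, there is a real function $b>v$ on $S$ satisfying (8). Lemma 2.15(b), with a sufficiently small tolerance, gives a Markovian $\sigma$ with $v_\sigma<v^\varepsilon$ on $S$.

This conclusion holds for every $\varepsilon>0$. Keep $b$ and $d$ as above, and apply it with an $\varepsilon'$ so small that $v^{\varepsilon'}\le b$ on $S$. By (8), the resulting policy satisfies $\bar v_\sigma<d<v^\varepsilon$ on $S$. □

If $\mathcal Q$ is a continuous contraction, then Example 2.7(a) and Proposition 2.10(c) show that part (ii) applies and that $v^{*g}$ is bounded. So $v^{*g}$ is the Banach fixed point of $T$, and we recover [13, Theorem 2.28(ii)].

The next example shows that the bound $v^{*m}\le\hat v$ can be attained when memory helps. It also shows that convergence for all *Markovian* policies would not be enough in part (ii).

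EXAMPLE 2.17 Let $\mathcal X=\{y,p,q,r,s\}$ and $\ell=0$. State $y$ has the actions "go" and "stop". The other states have one action, which we omit. Put

$$(\mathcal Qf)(y,\text{go})=\min(f(p),f(q)),\qquad(\mathcal Qf)(p)=(\mathcal Qf)(q)=f(y),$$

$$(\mathcal Qf)(y,\text{stop})=f(r)-1,\qquad(\mathcal Qf)(r)=f(s),\qquad(\mathcal Qf)(s)=1.$$

This operator is continuous and Lipschitz with index 1. Stopping costs $-1$ if one or two stages remain, and $0$ if more remain. Hence $v_{\pi,n}(y)=-1$ if some path from $y$ under $\pi$ stops at stage $n-1$ or $n-2$, and $v_{\pi,n}(y)=0$ otherwise.

All paths from $y$ return to $y$ at each even stage until they stop. Under a Markovian policy they therefore all stop at the same stage or never stop, so $v_{\pi,n}(y)=0$ for large $n$. Markovian costs converge from the other states too.

Now consider the policy which stops exactly when the preceding state is $q$. It has a path stopping at each positive even stage, so its cost from $y$ is $-1$ for all $n\ge3$. Thus $v^{*g}(y)=-1$, whereas $v^{*m}(y)=\hat v(y)=0$.

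EXAMPLE 2.18 The Bellman equation can also fail in an SDP that is not settled; the mechanism is that of [4]. Take the states $0,1,2$, one action, $\ell=(0,0,1)$, and

$$\mathcal Qf=\big(f(1)\vee f(2),\ f(2),\ f(1)\big).$$

Then $v^{*g}=(1,0,0)$ and $\hat v=(1,1,1)$, so

$$(Tv^{*g})(0)=0<1=v^{*g}(0)=(T\hat v)(0).$$

Since $\mathcal Q$ is continuous, this shows that Theorems 2.19 and 2.28(i) of [13] need an additional hypothesis such as convergence. The contractive case is unaffected.

If we add to each state an action $a$ with $(\mathcal Qf)(x,a)=-1$, the SDP becomes settled, although it is still not convergent.

We turn to value iteration. The following theorem assumes nothing about individual policies and does not use (F).

THEOREM 2.19 *Let $\mathcal Q$ be USC and $v\in\mathcal R(\mathcal X)$. If $T^n\ell\to v$ and $T^n(\ell\vee v)\to v$, then $v=Tv=v^{*g}=v^{*m}$. Consequently the following are equivalent:*

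*(a) the sequences $T^nv_0$, $v_0\in\mathcal B(\mathcal X)$, have a common bounded pointwise limit;*

*(b) $v^{*g}$ is bounded, (2) holds, and $T^nv_0\to v^{*g}$ for all $v_0\in\mathcal B(\mathcal X)$.*

*Proof.* Put $g=\ell\vee v$. Since $(T^ng)\vee v\to v$ from above, for every $(x,a)\in\Gamma$ we have

$$v(x)=\lim_n(T^{n+1}g)(x)\le\lim_n\big(\mathcal Q((T^ng)\vee v)\big)(x,a)=(\mathcal Qv)(x,a).$$

So $v\le Tv$. It follows that $v\le Tv\le T^nv\le T^ng$ for $n\ge1$, and letting $n\to\infty$ gives $Tv=v$. Also $v^{*g}\ge v$, because $v_{\pi,n}\ge T^n\ell$.

Fix $x$ and a real $b>v(x)$. Suppose $\beta$ is a finite-stage Markovian policy with $(T_\beta v)(x)<b$; the zero-stage policy is one. As $T_\beta$ is USC, $(T_\beta T^ng)(x)<b$ for some $n\ge1$. Lemma 2.14 gives a strictly longer Markovian extension $\beta'$ with $(T_{\beta'}g)(x)<b$. Hence both $(T_{\beta'}\ell)(x)<b$ and $(T_{\beta'}v)(x)<b$, and the construction can be repeated. The resulting Markovian policy has cost at most $b$ at $x$. Thus $v^{*m}\le v$.

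This proves the first assertion, which shows that (a) implies (b). The converse is trivial. □

When $T$ has several fixed points, we must still decide which one is $v^{*g}$ and where value iteration should start.

DEFINITION 2.20 *An action $a\in\mathcal A(x)$ is* greedy *if $(\mathcal Qv^{*g})(x,a)=(Tv^{*g})(x)$. A policy or selector is greedy if it uses only greedy actions.*

Greedy selectors exist, for instance, when the action sets are finite. Without contraction they need not be optimal.

THEOREM 2.21 *Assume that (F) and (R) hold and that the SDP is settled.*

*(i) If $\rho$ is a greedy policy, $f\le v_\rho$ and $f\le Tf$, then $f\le v^{*g}$.*

*(ii) If $\phi$ is a greedy selector, then $T^nv_0\to v^{*g}$ whenever $v^{*g}\le v_0\le v_\phi$. In particular, $T^nv^{*s}\to v^{*g}$, and $v^{*g}$ is the largest fixed point of $T$ below $v^{*s}$.*

*Proof.* Write $v=v^{*g}$ and fix any $\mathcal U$. We know that $w_t=v=Tv$. For a greedy $\rho$, induction gives $T_{\rho|n}v=v$. Hence $\alpha(\rho|n)$ is viable whenever $\alpha$ is.

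Given $x$ and a real $d>v(x)$, choose $b>v(x)$ satisfying (8) for $S=\{x\}$. Lemma 2.15(a) gives a $t$ with $(T^tv_\rho)(x)\le(T^tu_{\rho,t})(x)\le d$. Therefore

$$\inf_tT^tv_\rho\le v.\tag{10}$$

In (i) we have $f\le T^tf\le T^tv_\rho$ for all $t$, so (10) gives $f\le v$.

For (ii), equation (5) gives $u_{\phi^\infty,0}=T_\phi u_{\phi^\infty,1}\ge Tv_\phi$ for every $\mathcal U$. Taking the pointwise infimum over $\mathcal U$ yields $v_\phi\ge Tv_\phi$. Thus $T^nv_\phi$ decreases, and its limit is at most $v$ by (10). Since $v\le T^nv_0\le T^nv_\phi$, the convergence follows. The last assertions follow from $v\le v^{*s}\le v_\phi$ and (i). □

**Existence of Optimal Stationary Policies.** We first treat problems with finitely many selectors; the state space may be infinite. The ranking of states in the proof is modelled on the attractor construction for reachability games. Theorem 2.21(i) guarantees that the ranking exhausts the relevant states.

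PROPOSITION 2.22 *Suppose that the SDP is convergent and satisfies (F) and (R), that $\mathcal Q$ is Lipschitz with index 1, and that $v^{*g}$ is bounded. If there are only finitely many selectors, then $v_\mu=v^{*g}$ for some selector $\mu$.*

*Proof.* Write $v=v^{*g}$, so that $Tv=v$. All action sets are finite, and outside some finite non-empty set $F$ they are singletons. For a greedy selector $\mu$ we have $\|T_\mu^n\ell-v\|\le\|\ell-v\|$, so $v_\mu$ is bounded. By convergence and (5), $T_\mu v_\mu=v_\mu$.

Let $V$ be the pointwise maximum of $v_\mu$ over the greedy selectors. It is the cost of a greedy policy, namely the one which, when started at $x$, keeps using a selector that attains $V(x)$. Theorem 2.21(i) therefore gives

$$f\le V\ \text{ and }\ f\le Tf\quad\Longrightarrow\quad f\le v.\tag{11}$$

Choose $\delta>0$ no larger than any positive difference between two elements of the finite set

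$$\{0\}\cup\{v_\mu(y)-v(y):\mu\text{ greedy},\ y\in F\}\cup\{(\mathcal Qv)(y,a)-v(y):y\in F,\ a\in\mathcal A(y)\}.$$

*Construction of the selector.* Let $Z_0=\{y\in F:V(y)>v(y)\}$. For $Z\subset Z_0$ let $\mathcal C(Z)$ be the set of functions $f$ such that

$$v\le f\le V,\qquad f\le v+\delta1_Z\ \text{ on }F,\qquad f\le Tf\ \text{ outside }F.$$

This set contains $v+\delta1_Z$. By monotonicity it also contains its own pointwise supremum $e_Z$. Thus $e_Z=v+\delta1_Z$ on $F$. Define

$$Z_{k+1}=\{y\in Z_k:(Te_{Z_k})(y)\ge v(y)+\delta\}.$$

Suppose $Z_{k+1}=Z_k$. Then $e_{Z_k}\le Te_{Z_k}$ on $Z_k$ and outside $F$. The same inequality holds on $F\setminus Z_k$, where $e_{Z_k}=v=Tv\le Te_{Z_k}$. By (11), $e_{Z_k}\le v$, so $Z_k$ is empty. Hence the sets $Z_k$ decrease strictly until they become empty.

For $y\in Z_k\setminus Z_{k+1}$ choose $\mu(y)$ with

$$(\mathcal Qe_{Z_k})(y,\mu(y))<v(y)+\delta.\tag{12}$$

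Since $e_{Z_k}\ge v$, we have $0\le(\mathcal Qv)(y,\mu(y))-v(y)<\delta$. By the choice of $\delta$ this action is greedy. Outside $Z_0$ let $\mu$ choose any greedy action.

*Optimality.* Suppose that $\Delta=\max_F(v_\mu-v)>0$, and let $D\subset Z_0$ be the set of points of $F$ where this maximum is attained. Then $\Delta\ge\delta$, and $v_\mu-v\le\Delta-\delta$ on $F\setminus D$. Put

$$f=v\vee\big(v_\mu-(\Delta-\delta)\big).$$

We have $v\le f\le V$, and $f=v+\delta1_D$ on $F$. Furthermore $T_\mu v=v$, and the Lipschitz condition gives

$$T_\mu\big(v_\mu-(\Delta-\delta)\big)\ge v_\mu-(\Delta-\delta).$$

Hence $f\le T_\mu f$. Outside $F$ this reads $f\le Tf$.

Let $k$ be the largest index with $D\subset Z_k$, and take $y\in D\setminus Z_{k+1}$. Then $f\in\mathcal C(Z_k)$, so $f\le e_{Z_k}$ and

$$v(y)+\delta=f(y)\le(T_\mu f)(y)\le(\mathcal Qe_{Z_k})(y,\mu(y)).$$

This contradicts (12), so $v_\mu=v$ on $F$.

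It follows that $v_\mu=Tv\le Tv_\mu$ on $F$, while $v_\mu=T_\mu v_\mu=Tv_\mu$ outside $F$. Now (11) gives $v_\mu=v$ everywhere. □

THEOREM 2.23 *Suppose that $\mathcal X$ is countable and that the SDP is convergent and satisfies (F) and (R). Let $\mathcal Q$ be Lipschitz with index 1 and USC along uniformly bounded sequences. If $v^{*g}$ is bounded and a greedy selector exists, then*

$$v^{*s}=v^{*m}=v^{*g}.$$

*More precisely, for every finite $S\subset\mathcal X$ and $\varepsilon>0$ there is a selector $\mu$ with $v_\mu<v^{*g}+\varepsilon$ on $S$. If the state and action sets are finite, there is an optimal stationary policy.*

*Proof.* The last assertion follows from Proposition 2.22. For the others, write $v=v^{*g}$ and let $\phi$ be a greedy selector. As before, $v_\phi$ is bounded. By Theorem 2.21(ii) and Lemma 2.14 there is a Markovian policy $\beta=\mu_1\dots\mu_n$ with $T_\beta v_\phi<v+\varepsilon$ on $S$.

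Take finite sets $F_k\uparrow\mathcal X$. Let $\mu_i^k$ agree with $\mu_i$ on $F_k$ and with $\phi$ elsewhere, and put $\beta_k=\mu_1^k\dots\mu_n^k$.

Suppose that the functions $g_k$ are uniformly bounded, $g$ is bounded, and $\limsup_kg_k\le g$. Then the functions $T_{\mu_i^k}g_k$ are uniformly bounded. Also $g_k\vee g\to g$ from above, and at each state $\mu_i^k$ eventually agrees with $\mu_i$. Hence

$$\limsup_kT_{\mu_i^k}g_k\le T_{\mu_i}g .$$

Applying this for $i=n,\dots,1$ gives $\limsup_kT_{\beta_k}v_\phi\le T_\beta v_\phi$. We can therefore fix $k$ with $T_{\beta_k}v_\phi<v+\varepsilon$ on $S$.

Restrict the actions at each state $y$ to $\{\phi(y),\mu_1^k(y),\dots,\mu_n^k(y)\}$. The restricted SDP has finitely many selectors, and it inherits convergence, (F), (R) and the Lipschitz condition. Its optimal cost $v'$ is bounded, since $v\le v'\le v_\phi$. By (6),

$$v'\le v_{\beta_k\phi^\infty}=T_{\beta_k}v_\phi<v+\varepsilon\quad\text{on }S.$$

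Proposition 2.22, applied to the restricted SDP, provides a selector $\mu$ with $v_\mu=v'$. □

The index 1 cannot be replaced by any larger number, even with one state and two actions.

EXAMPLE 2.24 Let $\mathcal X$ be a singleton, so that functions are numbers, and let $\ell=2$ and $0<\eta<1$. For $f\in[0,2]$ put

$$(\mathcal Qf)(1)=f-\eta\min(f,|f-1|),\qquad(\mathcal Qf)(2)=f-\eta\min(f,2-f),$$

where $1$ and $2$ are the actions. Other values of $f$ are first replaced by the nearest point of $[0,2]$. This is a decreasing model, and $\mathcal Q$ is monotone, continuous and Lipschitz with index $1+\eta$.

The two stationary policies cost $1$ and $2$. The policy which uses action 2 for $n$ stages and action 1 afterwards costs $(1-\eta)^n$. Hence $v^{*g}=v^{*m}=0<1=v^{*s}$.

The greedy selector is needed as well, as the following standard example shows. With one state, $\ell=0$ and $(\mathcal Qf)(a)=f+a$ for $a\in(0,1]$, we have $v^{*g}=0$ and $v^{*s}=\infty$.

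**Final Remarks.** Two special cases of the sufficiency of stationary policies were known. For linear criteria, van der Wal's theorem [15] says more than Theorem 2.23, since it allows unbounded values and gives a weighted form of uniform near-optimality. For countable reachability games in which the opponent has finitely many actions, the conclusion is known from work of Secchi and others; see [10, Proposition 1 and Lemma 5]. Theorem 2.23 requires neither linearity nor a reachability objective. Its finite set $S$ cannot in general be replaced by $\mathcal X$, because uniformly $\varepsilon$-optimal stationary strategies can fail to exist in finitely branching turn-based reachability games [10, Theorem 7].

As in [13], policies are not subject to measurability constraints. On an uncountable state space, the sequential continuity used in [13] suffices for Theorem 2.16 when the SDP is convergent. For non-convergent problems on such spaces we have verified (F) only under continuity for the product topology.
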